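\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\nullspace}{null}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Id}{\mathtt{I}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\f}{\mathbf{f}}
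\newcommand{\h}{\mathbf{h}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}

\title{Exact minimal upper bounds in the Loewner order:\\ $O(kn^\omega)$ arithmetic operations, and randomized polynomial time in general position}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Humeniuk, Jarry-Bolduc, Pascua and Williams showed that any upper bound for $k$ Hermitian $n\times n$ matrices can be lowered to a \emph{minimal upper bound} in the \emph{Loewner order} by at most $n$ rank one steps. We give two algorithms that improve on this result. The first applies to every input and uses $O(kn^\omega)$ arithmetic operations, where $O(n^\omega)$ is the cost of matrix multiplication. The second controls the length of the numbers. For rational matrices whose pairwise differences are invertible, it computes an exact rational minimal upper bound below any given strict rational upper bound. It is randomized, always correct, and uses an expected polynomial number of bit operations. On the same class of inputs, the rank one method with the directions supplied by Gaussian elimination can return a matrix with $2^{\Omega(n)}$ bits. We also answer a question of the same authors by proving that every minimal upper bound below the starting matrix is reached by some run of their method.
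\end{abstract}

\section{Introduction}\label{sec:introduction}

Hermitian matrices are compared in the \emph{Loewner order} by declaring $A\le B$ when $B-A$ is positive semidefinite. For positive definite matrices, this is reverse inclusion of the associated ellipsoids. By a theorem of Kadison \cite{kadison}, two incomparable matrices never have a least upper bound. The natural substitute is a \emph{minimal} upper bound, that is, one with no other upper bound below it.

For two matrices, the minimal upper bounds were parametrized by Ando \cite{ando} and by Stott \cite{stottpaper}. For a finite set $\{A_1,\ldots,A_k\}$, an upper bound $B$ is minimal exactly when the null spaces of the matrices $B-A_i$ together span the whole space. The minimal upper bounds are also the minimizers of weighted traces \cite{gaubertstott,stottthesis}, so semidefinite programming approximates them. An approximation, however, will usually fail the null space condition.

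An exact method was given by Humeniuk, Jarry-Bolduc, Pascua and Williams \cite{hjpw}. Starting from an upper bound $B$, it repeatedly subtracts the largest admissible multiple of a rank one matrix. Their main result \cite[Theorem 3.7]{hjpw} is that a minimal upper bound is reached within $n$ steps, where $n$ is the size of the matrices. As implemented there, each step factors $k$ matrices, for a total of $O(kn^4)$ operations. For real upper bounds of two complex matrices, Ma \cite[Theorem 4]{ma} has since given an iteration with updates of higher rank. It also takes up to $n$ steps from a given upper bound, and each step involves an eigenvalue computation. Ma points to an earlier rank one scheme of Werner and Wolf \cite{wernerwolf}. These results count steps and do not bound the length of the numbers that an exact computation has to store.

The goal of this paper is to improve \cite[Theorem 3.7]{hjpw} in both arithmetic and bit complexity. For arbitrary inputs, we find a minimal upper bound below $B$ with $O(kn^\omega)$ arithmetic operations, the cost of $O(k)$ matrix products (Theorem \ref{thm:fast}). Already for $k=2$, this problem is as hard as matrix multiplication.

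Our main result concerns bit complexity. The rank one method can need exponentially many bits just to write down its answer (Example \ref{eg:blowup}), so it is not evident that rational matrices have any minimal upper bound of polynomial length. Say that $A_1,\ldots,A_k$ are in \emph{general position} if $A_i-A_j$ is invertible whenever $i\ne j$. For rational matrices in general position, we prove that a rational minimal upper bound of polynomial length exists below every strict rational upper bound, and that it can be found in expected polynomial time (Theorem \ref{thm:poly}). The degree of our polynomial is large, and we do not settle the bit complexity when some differences are singular. Finally, Theorem \ref{thm:reach} answers the question in \cite[Remark 3.10]{hjpw}: every minimal upper bound below $B$ is an output of the rank one method.

Several ingredients come from earlier work. The first algorithm combines shorted matrices \cite{anderson} with the halving used in fast Gaussian elimination \cite{bunchhopcroft}. The second iterates a reduction of G\"unther and Klotz \cite[Theorem 4.9]{guntherklotz}, which extends one of Stott \cite{stottpaper}. Its guiding principle is that of Siegel's lemma: a linear equation in $m$ unknowns has integer solutions with about $1/m$ times as many digits as its coefficients. Fukshansky \cite{fukshansky} used Siegel's lemma to find small orthogonal bases for one bilinear form. Here there are many forms, and each vector must also satisfy inequalities. We therefore need a whole basis of short solutions at every step, and most of our work goes into showing that a random choice provides one.

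Section \ref{sec:preliminaries} fixes notation and collects the tools. Section \ref{sec:main} presents the algorithms, proves the theorems, and ends with the example of exponential growth. Section \ref{sec:conclusion} lists some open questions.

\section{Preliminaries}\label{sec:preliminaries}

Let $\F$ be $\R$ or $\C$. In the first case put $\OO=\Z$ and $d=1$, and in the second put $\OO=\Z[\sqrt{-1}]$ and $d=2$. A matrix is \emph{rational} if its entries lie in the fraction field of $\OO$. The \emph{real coordinates} of a vector are its entries if $d=1$, and their real and imaginary parts if $d=2$. We write $\langle\x,\y\rangle=\y^*\x$, and $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix. The column space, null space and Moore--Penrose inverse of $A$ are $\col(A)$, $\nullspace(A)$ and $A^\dagger$. If $A$ maps a subspace $V$ into itself, $\det_VA$ is the determinant of its restriction. An upper bound $B$ is \emph{strict} if every $B-A_i$ is positive definite. Logarithms have base $2$.

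\emph{Arithmetic operations} are field operations, conjugations and comparisons of real numbers. Fix $\omega\in(2,3]$ such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations. Bases of null spaces and column spaces, and solutions of consistent matrix equations $PX=U$, then also cost $O(n^\omega)$ operations \cite{bunchhopcroft,imh}. Apart from this dependence on $\omega$, all implied constants are absolute.

\begin{proposition}[{\cite[Theorem 1]{gaubertstott}, \cite[Proposition 3.3]{hjpw}}]\label{prop:criterion}
An upper bound $B$ for a finite set $\{A_1,\ldots,A_k\}$ of Hermitian $n\times n$ matrices is minimal if and only if $\sum_i\nullspace(B-A_i)=\F^n$, or equivalently $\bigcap_i\col(B-A_i)=\{\zero\}$.
\end{proposition}

For $P\ge\zero$, we have $\mu\e\e^*\le P$ for some $\mu>0$ if and only if $\e\in\col(P)$. If $\e=P\x\neq\zero$, the largest such $\mu$ is $1/\langle P\x,\x\rangle$ \cite[Lemma 3.1]{hjpw}. In particular,
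\begin{equation}\label{eq:cs}
P\ge \frac{(P\x)(P\x)^*}{\langle P\x,\x\rangle}.
\end{equation}
By the \emph{rank one method} we mean \cite[Algorithm 3.4]{hjpw}: as long as $\bigcap_i\col(B-A_i)$ is nonzero, choose a nonzero vector $\e$ in it and replace $B$ by $B-\mu\e\e^*$, with the largest $\mu$ for which this is an upper bound. We need the following standard block version of the step length, the \emph{shorted matrix} \cite{anderson}.

\begin{lemma}\label{lem:short}
Let $P\ge\zero$, and let $U$ have independent columns lying in $\col(P)$. Then $P[U]:=(U^*P^\dagger U)^{-1}$ is positive definite, and for $Z\ge\zero$ we have $UZU^*\le P$ if and only if $Z\le P[U]$.
\end{lemma}

\begin{proof}
The matrix $W=(P^\dagger)^{1/2}U$ satisfies $U=P^{1/2}W$, so it has independent columns, and $UZU^*\le P$ is equivalent to $WZW^*\le\Id$. The matrices $WZW^*$ and $(W^*W)^{1/2}Z(W^*W)^{1/2}$ have the same nonzero eigenvalues. Hence the last inequality is equivalent to $Z\le(W^*W)^{-1}$.
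\end{proof}

A \emph{lattice} $\Lambda$ of rank $m$ is the $\OO$-span of the columns of a rational $n\times m$ matrix $L$ of rank $m$. Its determinant is $\det\Lambda=\det(L^*L)^{1/2}$. We write $\Lambda(T)$ for the set of its vectors of norm at most $T$. The \emph{successive minimum} $\lambda_a$ is the least $T$ such that $\Lambda(T)$ contains $a$ vectors that are independent over $\F$.

\begin{lemma}[\cite{cassels,lll}]\label{lem:lattice}
Let $\Lambda$ be a lattice of rank $m$.
\begin{enumerate}[label=(\arabic*)]
\item $\det\Lambda\le\lambda_1\cdots\lambda_m\le2^{O(m^2)}\det\Lambda$.
\item From generators of $\Lambda$ one can compute in polynomial time a basis with $\|\bb_a\|\le2^{O(m)}\lambda_a$ for all $a$. We call such a basis \emph{reduced}.
\item A reduced basis satisfies $\max_a|\langle\bb_a,\vv\rangle|/\|\bb_a\|\ge2^{-O(m^2)}\|\vv\|$ for all $\vv\in\spn\Lambda$.
\item $\#\Lambda(T)$ is within a factor $2^{O(m^3)}$ of $\prod_a\max(1,T/\lambda_a)^d$.
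\end{enumerate}
\end{lemma}

\begin{proof}
Over $\Z$, the lattice has rank $dm$ and covolume $(\det\Lambda)^d$, and its minima are the $\lambda_a$, each repeated $d$ times. So (1) is Minkowski's second theorem. For $d=1$, (2) is given by the Hermite normal form \cite{kannanbachem} followed by the LLL algorithm. For $d=2$, select greedily from an LLL basis over $\Z$ vectors $\vv_1,\ldots,\vv_m$ that are independent over $\C$. Then $\|\vv_a\|\le2^{O(m)}\lambda_a$. A gcd computation gives a vector $\bb_a=\sum_{j\le a}\mu_j\vv_j$ that generates $\Lambda\cap\spn\{\vv_1,\ldots,\vv_a\}$ modulo $\spn\{\vv_1,\ldots,\vv_{a-1}\}$. Here $|\mu_a|\le1$, and by subtracting multiples of the earlier $\vv_j$ we make all $|\mu_j|\le1$. These vectors form the required basis.

By (1) and (2), the unit vectors $\bb_a/\|\bb_a\|$ have Gram determinant at least $2^{-O(m^2)}$. The singular values of the matrix they form therefore lie between $2^{-O(m^2)}$ and $\sqrt m$. This gives (3). It also gives (4), by comparing a ball with boxes in the coordinates of the basis.
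\end{proof}

For a matrix $X$ over $\OO$, let $\delta_r(X)$ be the gcd of its $r\times r$ minors. Up to units, it is unchanged by invertible row and column operations over $\OO$. If $X$ has Smith normal form $\diag(\sigma_1,\ldots,\sigma_m)$, then $\delta_r(X)=\sigma_1\cdots\sigma_r$.

\begin{lemma}\label{lem:minors}
For $m\times m$ matrices $X,Y$ over $\OO$ and $a+b<m$, the number $\delta_{m-a-b}(XY)$ divides $\delta_{m-a}(X)\,\delta_{m-b}(Y)$.
\end{lemma}

\begin{proof}
Row and column operations turn $\left[\begin{smallmatrix}X&\zero\\ \Id&Y\end{smallmatrix}\right]$ into $XY\oplus\Id$, so its minors of order $2m-a-b$ are multiples of $\delta_{m-a-b}(XY)$. They include every product of a minor of $X$ of order $m-a$ and a minor of $Y$ of order $m-b$.
\end{proof}

The last tool says that a quadratic form is rarely small, and rarely has a large factor in common with a given number.

\begin{lemma}\label{lem:random}
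Let $f$ be a nonzero homogeneous quadratic polynomial with complex coefficients, and let $R\ge2$ be an integer. Let $\y$ have independent coordinates, each uniform on an interval of at least $R$ consecutive integers.
\begin{enumerate}[label=(\arabic*)]
\item If $h$ is the largest modulus of a coefficient of $f$, then $|f(\y)|<h/6$ with probability at most $4/R$.
\item If the coefficients lie in $\OO$ and have gcd $1$, and $0\ne\Delta\in\OO$, then
\[
\mathbb E\log|\gcd(\Delta,f(\y))|\le O(R^5)+\frac6R\log|\Delta|.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\z$ be a coordinate vector or a sum of two distinct ones. The box from which $\y$ is drawn splits into segments parallel to $\z$. Each starts on one of at most two faces, so their number is at most $2/R$ times the number of points. For distinct integers $t_1,t_2,t_3$, interpolation gives
\begin{equation}\label{eq:interp}
f(\z)=\sum_{j=1}^3\frac{f(\y+t_j\z)}{\prod_{l\ne j}(t_j-t_l)}.
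\end{equation}

(1) We can choose $\z$ with $|f(\z)|\ge h/3$. The right side of \eqref{eq:interp} has modulus at most $2\max_j|f(\y+t_j\z)|$. Hence each segment has at most two points with $|f|<h/6$.

(2) Let $\pi^e$ be a prime power in $\OO$ with $|\pi^e|\ge R^2$, and choose $\z$ with $\pi\nmid f(\z)$. If $\pi^e$ divides all three numerators in \eqref{eq:interp}, it divides a denominator, and so two of the $t_j$ differ by at least $R$. Thus $\pi^e$ divides $f$ at no more than two of any $R$ consecutive points of a segment. It follows that $\pi^e\mid f(\y)$ with probability at most $2/R+4/R$. Now $\log|\gcd(\Delta,f(\y))|$ is the sum of $\log|\pi|$ over the prime powers $\pi^e$, up to units, that divide both numbers. Those of modulus less than $R^2$ contribute $O(R^5)$. The others contribute at most $(6/R)\log|\Delta|$ in expectation.
\end{proof}

\section{Main Results}\label{sec:main}

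We begin with arithmetic complexity. Given $P_1,\ldots,P_k\ge\zero$, call a maximal element of $\{Z\mid\zero\le Z\le P_i\text{ for all }i\}$ a \emph{maximal minorant}. The minimal upper bounds below $B$ are the matrices $B-Z$, where $Z$ is a maximal minorant of the $B-A_i$. The idea is to use up half of the available directions in one recursive call.

\begin{algorithm}\label{alg:fast}
The input consists of positive semidefinite $n\times n$ matrices $P_1,\ldots,P_k$. If $n=1$, return $\min_iP_i$. Otherwise set $Z=\zero$, perform the following steps twice, and return $Z$.
\begin{enumerate}
\item Compute $W=\bigcap_i\col(P_i-Z)$. If $W=\{\zero\}$, return $Z$.
\item Form a matrix $U$ from $\min(\dim W,\lceil n/2\rceil)$ independent vectors of $W$.
\item Recursively compute a maximal minorant $Y$ of the matrices $(P_i-Z)[U]$, and replace $Z$ by $Z+UYU^*$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:fast}
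Algorithm \ref{alg:fast} returns a maximal minorant. Consequently, given any Hermitian $n\times n$ matrices $A_1,\ldots,A_k$ and any upper bound $B$, a minimal upper bound $C\le B$ can be computed exactly in $O(kn^\omega)$ arithmetic operations.
\end{theorem}

\begin{proof}
We use induction on $n$. By Lemma \ref{lem:short}, the inequalities $\zero\le Z\le P_i$ are preserved. Let $W'$ be the intersection of the column spaces after one pass. Since $Z$ has increased, $W'\subseteq W$. Suppose that $\zero\ne U\vv\in W'$. Then a positive multiple of $U\vv\vv^*U^*$ can still be added to $Z$. By Lemma \ref{lem:short}, the same multiple of $\vv\vv^*$ can be added to $Y$, contrary to maximality. So $W'\cap\col(U)=\{\zero\}$ and $\dim W'\le\dim W-\rank U$. After two passes the intersection is zero, and $Z$ is maximal by Proposition \ref{prop:criterion}.

The space $W$ is found by $k-1$ successive intersections, and $U^*P^\dagger U=U^*X$ for any solution of $PX=U$. The cost therefore satisfies $t(n)\le2t(\lceil n/2\rceil)+O(kn^\omega)$, which gives $t(n)=O(kn^\omega)$.
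\end{proof}

\begin{remark}\label{rem:optimal}
Conversely, the case $k=2$ contains matrix multiplication. Given $n\times n$ matrices $S$ and $T$, let $X=[S^*\ \ T]$, $\tau=1+\|X\|^2$ and
\[
P_1=\begin{bmatrix}\tau\Id&X^*\\X&\Id\end{bmatrix},\qquad P_2=\begin{bmatrix}\tau\Id&\zero\\\zero&\zero\end{bmatrix}.
\]
The only maximal minorant is $(\tau\Id-X^*X)\oplus\zero$, and one of its blocks is $-ST$.
\end{remark}

We now turn to bit complexity. The second algorithm raises the matrices $A_i$ until they coincide. Write $D_{ij}=A_i-A_j$. For an index $\ell$ and a vector $\x$, put $\z_i=D_{\ell i}\x$ and $p_i=\langle\z_i,\x\rangle$. If $p_i>0$ for all $i\ne\ell$, define
\begin{equation}\label{eq:step}
A_\ell'=A_\ell,\qquad A_i'=A_i+\z_i\z_i^*/p_i\quad(i\ne\ell).
\end{equation}
Then $A_i'\x=A_\ell\x$ for all $i$. The next lemma is a form of \cite[Theorem 4.9]{guntherklotz}.

\begin{lemma}\label{lem:eliminate}
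Every minimal upper bound $C$ for the $A_i'$ is a minimal upper bound for the $A_i$.
\end{lemma}

\begin{proof}
We have $C\ge A_i'\ge A_i$. The vector $(C-A_\ell)\x=(C-A_i')\x$ lies in every $\col(C-A_i')$, so it is zero by Proposition \ref{prop:criterion}. Let $X\le C$ be an upper bound for the $A_i$. From $\zero\le X-A_\ell\le C-A_\ell$ we get $X\x=A_\ell\x$, that is, $(X-A_i)\x=\z_i$. Now \eqref{eq:cs} gives $X\ge A_i'$ for all $i$, and so $X=C$.
\end{proof}

Applying \eqref{eq:step} may multiply the length of the numbers by a constant, which is too much to do $n$ times. We will reduce this factor to $1+O(1/m)$ when $m$ dimensions remain, by drawing $\x$ from a lattice attached to $A_\ell$. Assume $k\ge2$, and put $N=n+k+N_0$, where $N_0$ is a sufficiently large absolute constant.

\begin{definition}
A \emph{configuration} of dimension $m$ consists of an $m$-dimensional subspace $V\subseteq\F^n$, rational Hermitian matrices $A_1,\ldots,A_k$, and lattices $\Lambda_1,\ldots,\Lambda_k$, each spanning $V$, with reduced basis matrices $L_1,\ldots,L_k$. For $i\ne j$, we require that $\col(D_{ij})=V$ and that
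\[
M_{ij}=L_i^*D_{ij}L_j
\]
has entries in $\OO$. The configuration has \emph{size at most $s$} if, for all $i\ne j$,
\begin{enumerate}[label=(S\arabic*),leftmargin=3.5em]
\item $\log\|D_{ij}\|\le s/N^2$,
\item $\log|\det_VD_{ij}|\ge-s/N$,
\item $\log|\delta_{m-1}(M_{ij})|\le s/N$,
\item every column of $L_i$ has norm at most $2^s$.
\end{enumerate}
\end{definition}

For distinct $\ell,i,j$, let
\[
K_{\ell ij}=D_{\ell i}D_{ij}^\dagger D_{\ell j}=D_{\ell i}D_{ij}^\dagger D_{\ell i}+D_{\ell i}.
\]
This matrix is Hermitian with column space $V$. Call $(\ell,\x)$ \emph{admissible} if $\x\in V$, all $p_i$ with $i\ne\ell$ are positive, and all $\langle K_{\ell ij}\x,\x\rangle$ are nonzero. In that case let $V'=V\cap\x^\perp$ and $\Lambda_i^\circ=\Lambda_i\cap\z_i^\perp$, and let $\Lambda_i'$ be the orthogonal projection of $\Lambda_i^\circ$ onto $V'$. Note that $\Lambda_\ell^\circ=\Lambda_\ell$.

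\begin{lemma}\label{lem:step}
Let $(\ell,\x)$ be admissible.
\begin{enumerate}[label=(\arabic*)]
\item The differences $D_{ij}'=A_i'-A_j'$, $i\ne j$, have column space $V'$. For distinct $\ell,i,j$,
\[
{\det}_{V'}D_{\ell i}'=\frac{\|\x\|^2}{p_i}\,{\det}_VD_{\ell i},\qquad
|{\det}_{V'}D_{ij}'|=\frac{\|\x\|^2\,|\langle K_{\ell ij}\x,\x\rangle|}{p_ip_j}\,|{\det}_VD_{ij}|.
\]
\item If $\x\in\Lambda_\ell$, then $V'$, the $A_i'$ and the $\Lambda_i'$ form a configuration of dimension $m-1$. If $\uu\in\Lambda_i^\circ$ and $\vv\in\Lambda_j^\circ$ have projections $\uu'$ and $\vv'$, then $\uu'^*D_{ij}'\vv'=\uu^*D_{ij}\vv$.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $D_{ij}'$ vanishes on $V^\perp$ and on $\x$. Together with \eqref{eq:step}, this proves the identity in (2) for all $\uu\in V\cap\z_i^\perp$ and $\vv\in V\cap\z_j^\perp$. For $i\ne\ell$, the projection maps $V\cap\z_i^\perp$ bijectively onto $V'$, because $p_i\ne0$.

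(1) We may assume $\|\x\|=1$. The first formula is the Schur complement formula. For the second, consider the operator
\begin{equation}\label{eq:border}
\begin{bmatrix}D_{ij}&\z_i\\\z_j^*&0\end{bmatrix}
\end{equation}
on $V\oplus\F$. Its determinant is $-\langle K_{\ell ij}\x,\x\rangle\det_VD_{ij}$. Lift an orthonormal basis of $V'$ to $V\cap\z_i^\perp$ and append $\x$. This gives a basis of $V$ of volume one. Use it for the rows, and use the corresponding basis for $j$ for the columns. Then \eqref{eq:border} becomes
\begin{equation}\label{eq:shape}
\begin{bmatrix}X&*&\zero\\ {*}&*&\alpha\\\zero&\beta&0\end{bmatrix},
\end{equation}
where $X$ represents $D_{ij}'$ on $V'$, $\alpha=p_i$ and $\beta=p_j$. This matrix has determinant $-\alpha\beta\det X$, which proves the formula. All the new determinants are nonzero, so the column spaces equal $V'$.

(2) For $i\ne\ell$, the lattice $\Lambda_i^\circ$ has rank $m-1$ because $\z_i$ is rational, and it is projected injectively. The projection of $\Lambda_\ell$ along its own vector $\x$ is also a lattice of rank $m-1$. The new matrices $M_{ij}'$ have entries in $\OO$ by the identity already proved.
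\end{proof}

We can now state the algorithm. It uses an absolute constant $c$, which is fixed in the proof of Theorem \ref{thm:poly}. All random choices are independent.

\begin{algorithm}\label{alg:poly}
The input consists of rational Hermitian matrices $A_1,\ldots,A_k$ in general position. Multiply them by a positive common denominator, which is divided out at the end. Start with $V=\F^n$ and $L_i=\Id$, and let $s\ge N^{35}$ be the least integer that bounds the size of this configuration. While $m=\dim V\ge10$:
\begin{enumerate}
\item Draw $\w\in\OO^n$ with real coordinates uniform in $\{1,\ldots,N^4\}$. Let $\vv$ be its orthogonal projection onto $V$, and let $\ell$ maximize $\langle A_\ell\vv,\vv\rangle$.
\item Let $\bb_1,\ldots,\bb_m$ be the columns of $L_\ell$, and put $\rho=2^{5s}$ and $R_a=\lceil\rho/\|\bb_a\|\rceil$. Write $N^{10}\rho\,\vv=\sum_at_a\bb_a$. Obtain $y_a$ by rounding $t_a$ to a nearest element of $\OO$ and adding an element of $\OO$ with real coordinates uniform in $\{1,\ldots,R_a\}$. Set $\x=\sum_ay_a\bb_a=L_\ell\y$.
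\item If $(\ell,\x)$ is admissible and the new configuration has size at most $s'=\lceil(1+c/m)s\rceil$, pass to it and replace $s$ by $s'$. Otherwise discard the trial.
\end{enumerate}
Once $m<10$, forget the lattices. Repeat Step 1, and apply \eqref{eq:step} with $\x=\vv$ and replace $V$ by $V'$ whenever $(\ell,\vv)$ is admissible. When $m=0$, return the common value of the $A_i$.
\end{algorithm}

The next three lemmas analyze one trial, starting from a configuration of dimension $m\ge10$ and size at most $s$, where $s\ge N^{35}$. We say that one of the conditions (S1)--(S4) \emph{persists} if the new configuration satisfies it with $(1+O(1/m))s$ in place of $s$. We write $\alpha\lesssim\beta$ for $\alpha\le2^{O(s/N)}\beta$. Since $m\le N$, this notation absorbs fixed powers of $N$ and all factors in Lemma \ref{lem:lattice}. By (S1) and (S2), every singular value $\sigma$ of $D_{ij}$ on $V$ satisfies $2^{-2s/N}\le\sigma\le2^{s/N^2}$, so $1\lesssim\sigma\lesssim1$.

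Call $\w$ \emph{good} if $|\langle\Phi\w,\w\rangle|\ge N^{-2}\|\Phi\|$ for every $\Phi$ among the matrices $D_{ij}$ and $K_{hij}$, over all choices of distinct indices.

\begin{lemma}\label{lem:real}
The vector $\w$ is good with probability at least $1-4/N$. If it is good, then for every outcome of Step 2 the pair $(\ell,\x)$ is admissible, $\|\x\|\lesssim\rho$, and \textup{(S1)} and \textup{(S2)} persist.
\end{lemma}

\begin{proof}
There are at most $N^3$ matrices $\Phi$. As a polynomial in the real coordinates of $\w$, each $\langle\Phi\w,\w\rangle$ has a coefficient of modulus at least $\|\Phi\|/n$. The first claim follows from Lemma \ref{lem:random}(1) with $R=N^4$. This argument is valid for every $m\ge1$.

Let $\w$ be good. We have $\langle\Phi\vv,\vv\rangle=\langle\Phi\w,\w\rangle$ and $\|\vv\|\le N^5$. Also $\|\x-N^{10}\rho\vv\|\le4m\rho$, so $\x/(N^{10}\rho)$ is within $N^{-8}$ of $\vv$. The values of the form $\Phi$ at these two points differ by at most $3N^{-3}\|\Phi\|$. Hence $\langle\Phi\x,\x\rangle$ has the sign of $\langle\Phi\vv,\vv\rangle$, and
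\[
\|\x\|\le2N^{15}\rho,\qquad|\langle\Phi\x,\x\rangle|\ge N^{-13}\|\Phi\|\,\|\x\|^2.
\]
Thus $(\ell,\x)$ is admissible. Moreover $\|\z_i\z_i^*/p_i\|\le N^{13}\|D_{\ell i}\|$, so (S1) persists.

For (S2), we use $p_i\le\|D_{\ell i}\|\|\x\|^2$ and $\|K_{\ell ij}\|\ge|\det_VK_{\ell ij}|^{1/m}$ in Lemma \ref{lem:step}(1). This gives $|\det_{V'}D_{\ell i}'|\ge2^{-s/N-s/N^2}$ and
\begin{align*}
|{\det}_{V'}D_{ij}'|&\ge\frac{|\det_VD_{ij}|^{1-1/m}\,|\det_VD_{\ell i}\det_VD_{\ell j}|^{1/m}}{N^{13}\|D_{\ell i}\|\|D_{\ell j}\|}\\
&\ge N^{-13}\,2^{-(1+1/m)s/N-2s/N^2}.\qedhere
\end{align*}
\end{proof}

Condition (S3) says that, although $\det M_{ij}$ may be huge, all but the last entry of its Smith normal form are small. We show next that this remains so.

\begin{lemma}\label{lem:smith}
Given a good $\w$, condition \textup{(S3)} persists with probability at least $1-1/N$.
\end{lemma}

\begin{proof}
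Write $\gamma_{ij}=\delta_{m-1}(M_{ij})$ and $\gamma_{ij}'=\delta_{m-2}(M_{ij}')$. Their moduli do not depend on the lattice bases and are symmetric in $i$ and $j$.

First consider a pair $(i,\ell)$. Take a basis of $\Lambda_i$ that begins with a basis of $\Lambda_i^\circ$, and a basis of $\Lambda_\ell$ that ends with a vector parallel to $\x$. By Lemma \ref{lem:step}(2), $M_{i\ell}$ becomes $\left[\begin{smallmatrix}M_{i\ell}'&\zero\\ {*}&\alpha\end{smallmatrix}\right]$. Every minor of this matrix is a multiple of the corresponding minor with $\alpha$ replaced by $1$. After that replacement, the matrix is equivalent to $M_{i\ell}'\oplus1$. Hence $\gamma_{i\ell}'$ divides $\gamma_{i\ell}$.

Now let $\ell,i,j$ be distinct. In bases of $\Lambda_i$ and $\Lambda_j$, the operator \eqref{eq:border} gives the matrix
\[
\mathcal M=\begin{bmatrix}M_{ij}&M_{\ell i}^*\y\\\y^*M_{\ell j}&0\end{bmatrix}
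\]
over $\OO$. If the bases begin with bases of $\Lambda_i^\circ$ and $\Lambda_j^\circ$, then $\mathcal M$ has the shape \eqref{eq:shape} with $X=M_{ij}'$. Replacing $\alpha$ and $\beta$ by $1$ makes it equivalent to $M_{ij}'\oplus\Id_2$. As before, $\gamma_{ij}'$ divides $\delta_m(\mathcal M)$.

Choose instead bases, independent of $\y$, for which $M_{ij}=\diag(\sigma_1,\ldots,\sigma_m)$ is in Smith normal form. Then $\gamma_{ij}=\sigma_1\cdots\sigma_{m-1}$. Put
\[
\Gamma=\gamma_{ij}\diag(\sigma_1^{-1},\ldots,\sigma_{m-1}^{-1},0),\qquad H=M_{\ell j}\Gamma M_{\ell i}^*,\qquad f(\y)=\y^*H\y.
\]
Deleting the last row and column of $\mathcal M$ leaves the minor $\Delta=\det M_{ij}$. Deleting row $m$ and column $m$ leaves the minor $-f(\y)$. Therefore
\begin{equation}\label{eq:gcd}
\gamma_{ij}'\ \text{ divides }\ \gcd(\Delta,f(\y)).
\end{equation}

Let $\kappa$ be the gcd of the coefficients of $f$, viewed as a polynomial in the real coordinates of $\y$. It divides every entry of $H+H^\top$. If $\F=\C$, the terms mixing real and imaginary parts show that it also divides every entry of $H-H^\top$. If $\F=\R$, then $H$ differs by a rank one matrix from the symmetric matrix
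\[
\gamma_{ij}M_{\ell j}M_{ij}^{-1}M_{\ell i}^*=\gamma_{ij}L_\ell^*K_{\ell ij}L_\ell,
\]
so $H-H^\top$ has rank at most two. In both cases $2H=\kappa X+Y$ for matrices $X,Y$ over $\OO$ with $\rank Y\le2$. Since $\rank H=m-1$, we have $\kappa\ne0$. Expanding by columns shows that $\kappa^{m-5}$ divides every minor of $2H$ of order $m-3$. On the other hand, $\delta_{m-1}(\Gamma)=\gamma_{ij}^{m-2}$. Two applications of Lemma \ref{lem:minors} give
\[
|\kappa|^{m-5}\le|\delta_{m-3}(2H)|\le2^{m-3}|\gamma_{\ell j}|\,|\gamma_{ij}|^{m-2}|\gamma_{\ell i}|\le2^{m-3+ms/N}.
\]
As $m\ge10$, it follows that $\log|\kappa|\le2+(1+10/m)s/N$.

By (S1) and (S4), $\log|\Delta|\le3Ns$. Since every $R_a\ge2^{4s}$, Lemma \ref{lem:random}(2) applies to $f/\kappa$ with $R=N^6$. By Markov's inequality, with probability at least $1-N^{-3}$,
\[
\log|\gcd(\Delta,f(\y)/\kappa)|\le O(N^{33})+18s/N^2=O(s/N^2).
\]
Then \eqref{eq:gcd} gives $\log|\gamma_{ij}'|\le(1+O(1/m))s/N$. There are at most $N^2$ pairs $(i,j)$.
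\end{proof}

The third lemma is the key estimate. If a lattice of given determinant has one large successive minimum, then it has unusually many short vectors. We use (S3) to show that, on average, $\Lambda_i^\circ$ does not.

\begin{lemma}\label{lem:balanced}
Given a good $\w$, condition \textup{(S4)} persists with probability at least $1-1/N$.
\end{lemma}

\begin{proof}
The lattice $\Lambda_\ell'$ is generated by vectors of norm at most $2^s$, so Lemma \ref{lem:lattice}(2) settles the index $\ell$. Fix $i\ne\ell$, and write $\Lambda=\Lambda_i$, $\Lambda^\circ=\Lambda_i^\circ$ and $D=D_{\ell i}$. Put
\[
\theta=2^{10s/m}\le2^s,\qquad T=2^s\theta,\qquad Q=2^{3s}\theta.
\]
Let $\mathcal A=\Lambda(T)\setminus\Lambda(T/2)$, and let $\nu$ be the number of $\uu\in\mathcal A$ that lie in $\Lambda^\circ$. We bound $\nu$ from above and from below.

\medskip\noindent\emph{One vector.} Fix $\uu\in\mathcal A$. The numbers $h_a=\langle D\bb_a,\uu\rangle$ lie in $\OO$, are not all zero, and have modulus at most $Q\le\min_bR_b$. Let $g(\uu)$ be their gcd. Choose $a$ to maximize $|h_a|/\|\bb_a\|$. Lemma \ref{lem:lattice}(3) gives $R_a|h_a|\gtrsim\rho\|D\uu\|\gtrsim\rho T$.

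We have $\uu\in\Lambda^\circ$ exactly when $\sum_bh_by_b=0$. This requires $\sum_{b\ne a}h_by_b\equiv0\pmod{h_a}$. If the $y_b$ were uniform modulo $h_a$, this sum would be uniform on $g(\uu)\OO/h_a\OO$, and the congruence would have probability $|g(\uu)/h_a|^d$. Since $R_b\ge|h_a|$, each residue of $y_b$ has at most a constant times its uniform probability. Given the other coordinates, at most one of the $R_a^d$ values of $y_a$ solves the equation. Hence
\begin{equation}\label{eq:one}
\Pr(\uu\in\Lambda^\circ)\lesssim\left(\frac{|g(\uu)|}{\rho T}\right)^d.
\end{equation}

\medskip\noindent\emph{The average gcd.} Take bases of $\Lambda$ and $\Lambda_\ell$ in which $M_{i\ell}$ has Smith normal form $\diag(\sigma_1,\ldots,\sigma_m)$. Let $\e$ be the last vector of this basis of $\Lambda$, and let $\eta_1,\ldots,\eta_m$ be the coordinates of $\uu$. Then $g=g(\uu)$ is the gcd of the numbers $\sigma_b\overline{\eta_b}$. Put $\gamma=\sigma_1\cdots\sigma_{m-1}$, and let $q$ be the conjugate of $g/\gcd(g,\gamma)$. Then $q$ divides $\eta_1,\ldots,\eta_{m-1}$, so $\uu$ lies in
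\[
\Lambda^{(q)}:=q\Lambda+\OO\e.
\]
Moreover $|q|\le Q$, and $|g|\le|\gamma q|\lesssim|q|$ by (S3). Therefore
\begin{equation}\label{eq:sum}
\sum_{\uu\in\mathcal A}|g(\uu)|^d\lesssim\sum_{q\in\OO,\ 0<|q|\le Q}|q|^d\,\#\Lambda^{(q)}(T).
\end{equation}

Fix $q$ and let $t=\lceil\min(|q|^{1/2},\theta)/(2m)\rceil$. Let $\mathcal S$ consist of the $t^{dm}$ vectors $L_i\z$ for which $\z$ has real coordinates in $\{0,\ldots,t-1\}$. Then $\mathcal S\subseteq\Lambda(T)$. For two vectors of $\Lambda^{(q)}$, all $2\times2$ minors of their coordinates in the basis $L_i$ are divisible by $q$. For two vectors of $\mathcal S-\mathcal S$, these minors have modulus at most $4(t-1)^2<|q|$. So $(\mathcal S-\mathcal S)\cap\Lambda^{(q)}$ lies on one line over $\F$. Each coset of $\Lambda^{(q)}$ thus contains at most $t^d$ points of $\mathcal S$, and $\mathcal S$ meets at least $t^{d(m-1)}$ cosets. Translating $\Lambda^{(q)}(T)$ by one point of $\mathcal S$ from each gives disjoint subsets of $\Lambda(2T)$. By (S4) and Lemma \ref{lem:lattice}(4),
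\[
\#\Lambda^{(q)}(T)\lesssim\min(|q|^{1/2},\theta)^{-d(m-1)}\left(\frac{T^m}{\det\Lambda}\right)^d.
\]
Since $m\ge10$, we have $\sum_{q\ne0}|q|^{d-d(m-1)/2}=O(1)$ and $Q^2\theta^{-(m-1)}=2^{6s}\theta^{-(m-3)}\le1$. There are $O(Q^d)$ values of $q$, so \eqref{eq:sum} is $\lesssim(T^m/\det\Lambda)^d$. By \eqref{eq:one} and Markov's inequality, with probability at least $1-N^{-2}$,
\begin{equation}\label{eq:upper}
\nu\lesssim\left(\frac{T^{m-1}}{\rho\det\Lambda}\right)^d.
\end{equation}

\medskip\noindent\emph{The lower bound.} The functional $\langle\,\cdot\,,D\x\rangle$ maps $\Lambda$ into $\OO$. So a vector of $\Lambda\setminus\Lambda^\circ$ has distance at least $1/\|D\x\|$ from $\spn\Lambda^\circ$, and
\[
\det\Lambda^\circ\le\|D\x\|\det\Lambda\lesssim\rho\det\Lambda\le2^{(m+5)s}\le2^{-3s}T^{m-1}.
\]
Let $\lambda_1,\ldots,\lambda_{m-1}$ be the successive minima of $\Lambda^\circ$. For $N_0$ large, Lemma \ref{lem:lattice}(1) gives $\lambda_1\le T/10$. Some integer multiple of a shortest vector therefore has norm between $0.7T$ and $0.8T$. Translation by it maps $\Lambda^\circ(T/10)$ into $\mathcal A\cap\Lambda^\circ$. By Lemma \ref{lem:lattice}(4) and (1),
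\[
\nu\gtrsim\left(\frac{T^{m-2}}{\lambda_1\cdots\lambda_{m-2}}\right)^d\gtrsim\left(\frac{T^{m-2}\lambda_{m-1}}{\rho\det\Lambda}\right)^d.
\]
Comparing with \eqref{eq:upper} gives $\lambda_{m-1}\lesssim T=2^{(1+10/m)s}$. The projection onto $V'$ is injective on $\spn\Lambda^\circ$ and does not increase norms. So a reduced basis of $\Lambda_i'$ also has norms $\lesssim T$. A union bound over $i$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:poly}
Let $A_1,\ldots,A_k$ be rational Hermitian $n\times n$ matrices such that $A_i-A_j$ is invertible for all $i\ne j$. There is a randomized algorithm that always returns an exact rational minimal upper bound $C$ for $\{A_1,\ldots,A_k\}$. The bit length of $C$ and the expected number of bit operations are bounded by a fixed polynomial in the bit length of the input. If the input also includes a strict rational upper bound $B$, the same holds with $C\le B$.
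\end{theorem}

\begin{proof}
For $k=1$ return $A_1$. Otherwise run Algorithm \ref{alg:poly}. At the end the matrices coincide, and their common value is their minimal upper bound. By Lemma \ref{lem:eliminate}, it is a minimal upper bound for the input.

Choose $c$ larger than the implied constants in Lemmas \ref{lem:real}, \ref{lem:smith} and \ref{lem:balanced}. Then each trial with $m\ge10$ is accepted with probability at least $1-6/N\ge1/2$. For $m<10$, a trial is accepted whenever $\w$ is good. So the expected number of trials is at most $2n$. The initial value $s_0$ of $s$ is polynomial in the input length, and throughout the algorithm
\[
s\le s_0\prod_{m=10}^n\left(1+\frac{c+1}m\right)\le s_0\,n^{c+1}.
\]

It remains to bound the denominators while $m\ge10$. Suppose that $\x_1,\ldots,\x_r$ have been accepted. By induction, every $\Lambda_i$ is contained in the orthogonal projection of $\OO^n$ onto $V$. Hence $\x_1,\ldots,\x_r$ is the Gram--Schmidt orthogonalization of some vectors of $\OO^n$ that span $V^\perp$. Their Gram determinant is $\prod_t\|\x_t\|^2\le2^{O(ns)}$. It is a positive integer and a common denominator for the projection onto $V$. So the $L_i$ have polynomial length. The $M_{ij}$ have entries in $\OO$ of modulus at most $2^{3s}$, so $D_{ij}=(L_i^\dagger)^*M_{ij}L_j^\dagger$ has polynomial length too. Each $A_i$ is its initial value plus at most $n$ terms from \eqref{eq:step}, each of polynomial length.

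A trial consists of random sampling, rational linear algebra, integer kernel and gcd computations \cite{kannanbachem}, and lattice reduction on these data. It therefore takes expected polynomial time. The final phase has at most nine accepted steps, each of which increases the length polynomially.

Finally, let $B$ be a strict upper bound and put $G_i=(B-A_i)^{-1}>\zero$. The differences $G_i-G_j=G_i(A_i-A_j)G_j$ are invertible. Compute a minimal upper bound $Y$ for the $G_i$, and return $C=B-Y^{-1}$. Since inversion reverses the order, $A_i\le C\le B$. If $A_i\le X\le C$ for all $i$, then $G_i\le(B-X)^{-1}\le Y$ for all $i$, and so $X=C$.
\end{proof}

\begin{remark}\label{rem:perturb}
For matrices in general position, Theorem \ref{thm:poly} turns approximate solutions into exact ones. Given any rational upper bound $X$, for example one of nearly minimal trace, take $B=X+2^{-b}\Id$. The result is an exactly minimal $C\le X+2^{-b}\Id$, at a cost polynomial in $b$ and the input length.

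For arbitrary rational matrices, the family $A_i+it\Id$, $1\le i\le k$, is in general position for all but at most $nk^2$ real values of $t$. So we obtain in expected polynomial time an upper bound that is exactly minimal for a family lying between $A_i$ and $A_i+2^{-b}\Id$. It need not be minimal for the $A_i$ themselves.
\end{remark}

We now return to the rank one method. The following theorem shows that the results of both algorithms above can also be obtained from it, if the directions are well chosen.

\begin{theorem}\label{thm:reach}
Let $B$ be an upper bound for Hermitian matrices $A_1,\ldots,A_k$. Every minimal upper bound $C\le B$ is the output of a run of the rank one method that starts at $B$ and has $\rank(B-C)$ steps.
\end{theorem}

\begin{proof}
Suppose that $Z=B-C\ne\zero$. By Proposition \ref{prop:criterion}, there are an index $i$ and a vector $\vv\in\nullspace(C-A_i)$ with $\e:=Z\vv\ne\zero$. Put $\mu=1/\langle Z\vv,\vv\rangle$. By \eqref{eq:cs}, $Z'=Z-\mu\e\e^*$ is positive semidefinite. It vanishes on $\vv$ and on $\nullspace(Z)$, so $\rank Z'=\rank Z-1$. The matrix $B'=B-\mu\e\e^*=C+Z'$ is an upper bound, so $\e$ is an allowed direction. Since $(B'-A_i)\vv=\zero$ and $\langle\e,\vv\rangle\ne0$, no larger multiple of $\e\e^*$ can be subtracted. Thus one step leads from $B$ to $B'$, and we conclude by induction on the rank.
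\end{proof}

\begin{remark}
The step count $n-\dim\sum_i\nullspace(B-A_i)$ stated in \cite[Remark 3.8]{hjpw} is only an upper bound. For $A_1=\diag(1,0)$ and $A_2=\diag(0,1)$, the upper bound $B=\left[\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right]$ is strict, yet one step leads to $C=\Id$.
\end{remark}

The last example shows that the choice of directions matters. In exact arithmetic, a natural choice is the first vector in the basis of $\bigcap_i\col(B-A_i)$ that Gaussian elimination produces from its defining equations. This is the vector whose last nonzero coordinate comes earliest. We call this choice the \emph{echelon rule}.

\begin{example}\label{eg:blowup}
For each odd $n=2r+1\ge3$, we construct $n$ real matrices in general position, with entries of $O(\log n)$ bits and strict upper bound $B=\zero$, on which the echelon rule returns a matrix of $2^{\Omega(n)}$ bits.

Let $\f_1,\ldots,\f_n$ be the standard basis, $c_i=9i+(-1)^i$ and $\varepsilon=3/20$. Put $J_1=-\varepsilon\f_1(\f_2+\f_3)^\top$, put $J_i=\f_{i-1}(\f_{i+1}+\f_{i+2})^\top$ for odd $i$ with $1<i<n$, and put $J_i=\zero$ otherwise. Define
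\[
P_i=c_i(\Id-\f_i\f_i^\top)+J_i+J_i^\top,\qquad G_i=11n\Id-P_i,\qquad A_i=-G_i^{-1}.
\]
Each $J_i+J_i^\top$ has spectral norm at most $\sqrt2$, so $G_i>\zero$. For $i\ne j$, the diagonal entries of $P_i-P_j$ have modulus at least $7$. So $P_i-P_j$ is invertible, and hence so is $A_i-A_j$. Each $G_i$ is diagonal outside a $3\times3$ principal submatrix, so $A_i$ has entries of $O(\log n)$ bits.

We build a symmetric matrix $Y$ column by column, together with vectors $\uu_i\in\f_i+\spn\{\f_1,\ldots,\f_{i-1}\}$ such that $(P_i+Y)\uu_i=\zero$. The first column is $\varepsilon(\f_2+\f_3)$, and $\uu_1=\f_1$. For $i>1$, let $Y_{<i}$ be the leading block of order $i-1$, and let $\h$ be the part of column $i$ above the diagonal. Both are already known. Set
\[
\w=(c_i\Id+Y_{<i})^{-1}\h,\qquad\uu_i=\f_i-\sum_{b<i}w_b\f_b,\qquad Y_{ai}=\sum_{b<i}(P_i+Y)_{ab}w_b\quad(a\ge i).
\]
By induction, the only entries below the diagonal that can be nonzero are
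\[
y_t=Y_{2t,2t-1}=Y_{2t+1,2t-1},\qquad z_t=Y_{2t+1,2t}\qquad(1\le t\le r).
\]
Also by induction, every entry has modulus at most $\varepsilon$. Indeed, $Y_{<i}$ then has spectral norm at most $5\varepsilon<1$, so $\|\w\|\le\sqrt2\,\varepsilon/18$, and each new entry has modulus at most $2\|\w\|$.

Now work in the ring of fractions with denominator prime to $3$. Inductively, all entries of $Y$ are multiples of $3$ in this ring, and $(c_i\Id+Y_{<i})^{-1}\equiv(-1)^i\Id\pmod3$. For $i=2t$ we have $\h=y_t\f_{i-1}$, so
\[
z_t=Y_{ii}=y_tw_{i-1}\equiv y_t^2\pmod{3y_t^2}.
\]
For $i=2t+1<n$ we have $\h=y_t\f_{i-2}+z_t\f_{i-1}$, so $w_{i-2}\equiv-y_t\pmod{3y_t}$. The last equation for $\w$ reads $y_tw_{i-2}+(c_i+z_t)w_{i-1}=z_t$. Therefore
\[
y_{t+1}=w_{i-1}\equiv y_t^2\pmod{3y_t^2}.
\]
Since $y_1=\varepsilon$, the entry $z_r$ is nonzero and its numerator is divisible by $3^{2^r}$.

Deleting row and column $i$ of $P_i+Y$ leaves a positive definite matrix, and $\uu_i$ is a null vector with $i$th coordinate $1$. Hence $P_i+Y\ge\zero$. Thus $X=11n\Id+Y$ satisfies $X\ge G_i$ and $X\uu_i=G_i\uu_i$. Let $Z_t$ be the inverse of the leading $t\times t$ block of $X$, padded with zeros, and let $Z_0=\zero$. By the block inversion formula, $Z_t-Z_{t-1}$ is a positive multiple of $\e_t\e_t^\top$, where the last nonzero coordinate of $\e_t$ is the $t$th. Since $Z_t\le X^{-1}\le G_i^{-1}$, each $-Z_t$ is an upper bound for the $A_i$.

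Let $W_t=\bigcap_i\col(-Z_t-A_i)$. For $i\le t$ we have $Z_tX\uu_i=\uu_i=G_i^{-1}X\uu_i$, so $X\uu_i$ is orthogonal to $W_t$. As $X>\zero$, no nonzero vector of $W_t$ is supported on the first $t$ coordinates. On the other hand, $\e_{t+1}\in W_t$ because $-Z_{t+1}$ is an upper bound. So at $-Z_t$ the echelon rule chooses $\e_{t+1}$, up to a scalar, and the step ends at $-Z_{t+1}$ because $\e_{t+1}\notin W_{t+1}$. The output is $C=-X^{-1}$. The entry $z_r$ of $X$ has at least $2^r$ bits, and inversion increases length only polynomially. Hence $C$ has $2^{\Omega(n)}$ bits.
\end{example}

\section{Conclusion}\label{sec:conclusion}

The $n$-step theorem of \cite{hjpw} has been strengthened in three ways. A minimal upper bound below any given upper bound can be computed in $O(kn^\omega)$ arithmetic operations. For rational matrices in general position, one can be computed exactly in expected polynomial time, below any strict rational upper bound, although the rank one method with the echelon rule can take exponential time on such inputs. Finally, the possible outputs of the rank one method are exactly the minimal upper bounds below its starting matrix.

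The main question left open is whether general position can be removed from Theorem \ref{thm:poly}. Our counting arguments need the differences $A_i-A_j$ to have large rank, and we do not know whether every rational family has a minimal upper bound of polynomial length. It would also be interesting to derandomize Algorithm \ref{alg:poly}, and to lower its exponents, which we have made no attempt to optimize.

\end{document}
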